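\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tn}[1]{\lvert #1\rvert_{\mathbb{T}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{SOBER: Sequential Orthogonal Balance with Exponential Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
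\maketitle

\begin{abstract}
We determine, up to one logarithmic factor, the query budget at which exact cancellation of low-order effects becomes compatible with exponentially small sign errors. Two-level orthogonal arrays with $d$ factors and strength $2k$ or $2k+1$ exist with $O(d^k)$ rows. Reliability has a different threshold, $d^{2k-1}$. Every randomized design of this strength with $B\le 2^d/20$ nonnegatively weighted queries reverses the sign of a large effect of some bounded response with probability at least $\exp(-O(B^2/d^{2k-1}))$. Conversely, a column-by-column construction, SOBER, is exactly balanced and has the optimal sign risk $e^{-\Theta(B)}$ once $B\ge C_kd^{2k-1}\log d$. Its rows satisfy a Brascamp--Lieb inequality that transfers every Chernoff bound from independent sampling. At strength $t$, the exponent in this inequality can tend to its independent value if and only if $B/(d^{t-1}\log d)\to\infty$. For pairwise Banzhaf interactions, one design with $B\gg d\log d$ rows keeps the invariance and the asymptotically minimax variance of the CUBE estimator, and adds Bernstein tails with that variance and finite-sample confidence sets.
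\end{abstract}

\section{Introduction}
\label{sec:introduction}

Interaction estimates are often used only through their signs. An estimator should therefore be insensitive to large effects that are not of interest, and it should almost never report the wrong direction for a large effect that is. Orthogonal arrays give the first property, because they integrate low-degree polynomials exactly. Independent queries give the second, because their averages obey Chernoff bounds.

\citet{kim2025} make the tension between these properties visible. Their estimator CUBE uses a random regular foldover design with $B$ rows. It cancels constant and odd-order components from all pairwise contrasts, and its mean squared error is asymptotically minimax within a class of balanced designs. They also show that this mean squared error says little about signs: on a response with two terms, CUBE reverses the target sign with probability $1/(B-6)$. They leave calibrated intervals and simultaneous coverage open.

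We ask whether poor tails are a defect of one design or a necessary cost of exact cancellation. The answer depends on the budget, and it does not change at the point where balanced designs begin to exist. Fix a strength $t\ge2$ and put $k=\lfloor t/2\rfloor$. Our contributions are:
\begin{itemize}
\item \textbf{Exact balance with every Chernoff bound.} For each $p>1$ and every multiple $B$ of $2^t$ above $C_{t,p}\,d^{t-1}\log d$, we construct a random orthogonal array of strength $t$ with the following property. For \emph{every} function on the cube, the row average obeys the Chernoff bound of $B/p$ independent samples (Theorem~\ref{thm:main}). A foldover gives strength $2k+1$ with $O(d^{2k-1}\log d)$ rows.
\item \textbf{A lower bound beyond Rao's bound.} Every random design of strength $t$ has sign risk at least $\exp(-C_kB^2/d^{2k-1})$ (Theorem~\ref{thm:lower}). Sign risk $e^{-\Omega(B)}$ thus needs $\Omega(d^{2k-1})$ queries, although cancellation needs only $O(d^k)$. Up to logarithms, the same barrier applies to any constant-factor variance reduction for effects of order $2k$ (Proposition~\ref{prop:approx}).
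\item \textbf{A sharp condition for lossless balance.} The inequality behind the construction can hold with $p\to1$ exactly when $B/(d^{t-1}\log d)\to\infty$ (Theorem~\ref{thm:sharp}).
\item \textbf{Reliable pairwise estimates from one design.} Within the class studied by \citet{kim2025}, we obtain the minimax variance, tails governed by that variance, and observable confidence sets (Corollary~\ref{cor:pairwise}).
\end{itemize}
These results concern the number of queries. We do not give a polynomial-time sampler for the design.

\section{Related Work}
\label{sec:related}

\subsection{Orthogonal Arrays and Their Randomization}

An array of strength $t$ needs $\Omega(d^{\lfloor t/2\rfloor})$ rows \citep{rao1947}, and dual BCH codes attain this order \citep{alon1986}. At strength two, a recent preprint gives nearly saturated arrays for every admissible number of rows \citep{hadamard2026}. Randomized arrays have variance formulas \citep{owen1994} and central limit theorems \citep{loh1996}. \citet{kim2025} compute the exact risk of random regular foldover designs. Finite-sample intervals for randomized quadrature are usually based on independent replicates of the whole design \citep{jain2025,owen2026}, so their confidence is limited by the number of replicates. We know of no earlier result giving arrays with polynomially many rows, strength at least two and growing dimension whose tail exponent is proportional to the number of rows for all bounded responses.

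\subsection{Balanced Sampling and Fourier Existence Proofs}

The cube method \citep{deville2004} and the Gram--Schmidt walk design \citep{harshaw2024} balance a list of covariates approximately. The latter has sub-Gaussian tails, and \citet{bansal2025} use sub-Gaussian balancing for quadrature. Here the balance is exact, and the number of rows is smaller than the number of constraints, which has order $d^t$.

Exact balance has been obtained by Fourier inversion. \citet{kuperberg2017} construct and count orthogonal arrays with $(cd/t)^{ct}$ or more rows, for an absolute constant $c$. \citet{delauney2010} count partial Hadamard matrices, and \citet{davis2026} reaches $B\ge Cd^3$. \citet{hoberg2019} apply inversion to the discrepancy of random set systems. We use the same formula one column at a time, as in the greedy construction of \citet{varshamov1957}. We bound a ratio of two Fourier integrals without evaluating either, which allows a number of rows nearly linear in the number of constraints on one column.

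\subsection{Product Inequalities and Proof Techniques}

Our notion of reliability is a Brascamp--Lieb inequality of the kind proved for random permutations by \citet{carlen2006} and for random orthogonal matrices by \citet{barthe2011}. Its dual form is close to entropic independence \citep{anari2022}. Several steps adapt known ideas. Lemma~\ref{lem:rounding} is an integer-valued relative of the theorem of \citet{kindler2002}. Lemma~\ref{lem:convex} follows the Pr\'ekopa--Leindler proof of concentration by \citet{maurey1991}. The covering in Proposition~\ref{prop:column} uses the perceptron potential \citep{novikoff1962}. The lower bound combines the moment identity of \citet{sidelnikov1974} with a membership test resembling tracing attacks \citep{dwork2015}.

\section{Method}
\label{sec:method}

\subsection{Explanation Target and Sign Risk}

Let $\Omega=\{-1,+1\}^d$. Throughout, $Z$ is a uniform point of the relevant cube, $\|f\|_p=(\E|f(Z)|^p)^{1/p}$, and $\log$ is the natural logarithm. For a response $h:\Omega\to\R$, put
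\[
\phi_S(z)=\prod_{j\in S}z_j,\qquad \theta_S=\E[h(Z)\phi_S(Z)].
\]
The Banzhaf interaction of $S$ is $2^{|S|}\theta_S$.

A \emph{design} with budget $B$ is a probability measure $\mu$ on $\Omega$ with at most $B$ atoms, drawn independently of $h$. Writing $\mu(g)=\sum_z\mu(z)g(z)$, its contrast estimator is $\widehat\theta_S=\mu(h\phi_S)$. An \emph{array} $X=(X_1,\dots,X_B)\in\Omega^B$ defines a design by giving each row weight $1/B$.

A nonempty family $\cF$ of subsets of $[d]$ is \emph{hierarchical} if it is closed under taking subsets. A design is \emph{$\cF$-balanced} if $\mu(\phi_R)=0$ for all nonempty $R\in\cF$. It has \emph{strength $t$} if this holds whenever $1\le|R|\le t$. For random designs, these conditions are required in every realization.

The \emph{sign risk} of a random design is
\begin{equation}
\mathcal R_{\rm sign}=\sup\bigl\{\Pr(\widehat\theta_S\le0):\ |h|\le1,\ \theta_S\ge1/2\bigr\}.
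\end{equation}
The substitution $g=h\phi_S$ shows that it does not depend on $S$.

\subsection{Product Domination}

A random array is \emph{$(p,K)$-dominated} if
\begin{equation}
\E\prod_{b=1}^Bf_b(X_b)\le K\prod_{b=1}^B\|f_b\|_p
\qquad\text{for all }f_1,\dots,f_B:\Omega\to[0,\infty).
\label{eq:domination}
\end{equation}
Independent uniform rows are $(1,1)$-dominated. Taking $f_b=e^{\lambda g/p}$ and applying Markov's inequality gives, for every $g:\Omega\to\R$,
\begin{equation}
\Pr\bigl(\mu(g)\ge s\bigr)\le K\exp\Bigl(-\frac Bp\,I_g(s)\Bigr),
\qquad
I_g(s)=\sup_{\lambda\ge0}\bigl\{\lambda s-\log\E e^{\lambda g(Z)}\bigr\}.
\label{eq:chernoff}
\end{equation}
Up to the factor $K$, this is the Chernoff bound for $B/p$ independent samples. If the array has strength $t$, any mean-zero polynomial of degree at most $t$ may be subtracted from $g$ first.

\subsection{Sequential Balanced Queries}
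\label{subsec:construction}

Fix a hierarchical family $\cF$ that contains all singletons and whose members have size at most $t$. The constraints on column $j$ are indexed by the hierarchical family
\[
\cF_j=\{R\subseteq[j-1]:R\cup\{j\}\in\cF\},\qquad m_*=\max_j|\cF_j|.
\]
For strength $t$ we have $m_*=\sum_{i<t}\binom{d-1}{i}$. Given $1<p\le2$, put $\gamma=1-1/p$. The budget must satisfy
\begin{equation}
2^t\mid B,\qquad B\ge C_0\,81^t\gamma^{-3}m_*\log(Bd),
\label{eq:budget}
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

Each column is drawn uniformly from the sign vectors that satisfy its constraints, after a regularity check on the earlier columns. To state the check, let $\cG$ be a hierarchical family on $[n]$ with $m$ members, each of size at most $t$. Let $\cP$ be the span of $\{\phi_R:R\in\cG\}$, with the norm $\|\cdot\|_2$, and let $\cL$ be the set of integer-valued members of $\cP$. The functions $\xi_R(z)=\prod_{i\in R}(1-z_i)/2$, $R\in\cG$, form a basis of $\cP$. By M\"obius inversion they also form a basis of the lattice $\cL$. Write $\tn{u}$ for the distance from $u\in\R$ to $\mathbb Z$, and put
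\begin{equation}
\varepsilon_r=\frac{9^{-r}}{96},\qquad \varepsilon=\varepsilon_t,\qquad
\rho(q)=\min\{\dist(q,\cL),\sqrt\varepsilon\},\qquad
A_q=\{z:\tn{q(z)}\ge\rho(q)/2\}.
\end{equation}
The \emph{grid} consists of the $(3mB)^m$ polynomials $\sum_Rc_R\xi_R$ whose coefficients are multiples of $1/(3mB)$ in $[0,1)$. Rows $x_1,\dots,x_B\in\{-1,+1\}^n$ are \emph{spread for $\cG$} if, for every $q$ in the grid, at least $\varepsilon B/2$ of them lie in $A_q$.

\begin{algorithm}[ht]
\caption{SOBER}
\label{alg:sober}
\begin{algorithmic}[1]
\Require Hierarchical family $\cF$ and budget $B$ satisfying \eqref{eq:budget}
\Ensure An $\cF$-balanced array $X$
\State Start with $B$ empty rows $x_1,\dots,x_B$
\For{$j=1,\dots,d$}
  \State If the rows are not spread for $\cF_j$, restart from line 1
  \State $\cS_j\gets\{y\in\{-1,+1\}^B:\sum_by_b\phi_R(x_b)=0\text{ for all }R\in\cF_j\}$
  \State Draw $y$ uniformly from $\cS_j$ and append $y_b$ to $x_b$ for every $b$
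\EndFor
\State Multiply each column by an independent uniform sign and \Return the array
\end{algorithmic}
\end{algorithm}

The \emph{foldover} of an array $Y$ is the array $(Y,-Y)$. It cancels every character of odd order, so it has strength $2k+1$ when $Y$ has strength $2k$. Its contrast $\widehat\theta_S$ is the average over the rows of $Y$ of
\begin{equation}
g_S(z)=\tfrac12\bigl[h(z)\phi_S(z)+h(-z)\phi_S(-z)\bigr],\qquad \E g_S(Z)=\theta_S.
\label{eq:even}
\end{equation}

\section{Theory}
\label{sec:theory}

We use two classical inequalities. Bonami's inequality states that $\|f\|_s\le(s-1)^{r/2}\|f\|_2$ for $s\ge2$ and $f$ of degree at most $r$ \citep[Chapter 9]{odonnell2014}. In particular, $\E f^4\le9^r\|f\|_2^4$. The Pr\'ekopa--Leindler inequality states that nonnegative measurable functions on $\R^m$ with $w(\frac{x+y}2)\ge\sqrt{u(x)v(y)}$ for all $x,y$ satisfy $\int w\ge(\int u\int v)^{1/2}$ \citep{prekopa1971}.

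Integrals over $\cP$ use Lebesgue measure on the Fourier coefficients. The change of basis from $\xi_R$ to $\phi_R$ is triangular with diagonal entries $(-2)^{-|R|}$. Hence
\begin{equation}
2^{-tm}\le\vol(\cP/\cL)\le1,
\qquad
\|\ell\|_2\ge2^{-t}>2\sqrt\varepsilon\quad\text{for }\ell\in\cL\setminus\{0\}.
\label{eq:lattice}
\end{equation}
The ball $\cB=\{q\in\cP:\|q\|_2\le\sqrt\varepsilon\}$ therefore embeds in the torus $\cP/\cL$. We have $\rho(q)=\|q\|_2$ on $\cB$ and $\rho(q)=\sqrt\varepsilon$ on the rest of the torus.

\subsection{Polynomials Modulo One}

A polynomial whose values are nearly integers is close to an integer-valued polynomial, with constants independent of the dimension. Put $J(q)=\E\tn{q(Z)}^2$.

\begin{lemma}[Dimension-free rounding]
\label{lem:rounding}
Suppose the members of $\cG$ have size at most $r$. If $q\in\cP$ and $J(q)\le\varepsilon_r$, then $\dist(q,\cL)^2\le2J(q)$. In particular, $J(q)\ge\rho(q)^2/2$ for all $q\in\cP$.
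\end{lemma}

\begin{proof}
Every real $u$ satisfies $\tn u^2\ge u^2-4u^4$. By Bonami's inequality, every $f$ of degree at most $r$ therefore satisfies
\begin{equation}
J(f)\ge\|f\|_2^2\bigl(1-4\cdot9^r\|f\|_2^2\bigr).
\label{eq:selfimprove}
\end{equation}
We induct on $n$, for all $r$ and $\cG$ at once. If $n=0$, then $q$ is constant and $\dist(q,\cL)^2=J(q)$. If $\{n\}\notin\cG$, then $q$ does not depend on $z_n$ and the induction hypothesis applies directly.

Otherwise $r\ge1$. Let $q_0,q_1$ be the two restrictions of $q$ obtained by fixing $z_n$, labeled so that $J(q_0)\le J(q)$. Then $q=q_0+\xi q'$, where $q'=q_1-q_0$ and $\xi$ is the indicator of one value of $z_n$. The polynomial $q_0$ belongs to the space of the family $\{R\in\cG:n\notin R\}$. The polynomial $q'$ belongs to the space of $\{R\subseteq[n-1]:R\cup\{n\}\in\cG\}$, whose members have size at most $r-1$. Moreover,
\[
J(q')\le2J(q_0)+2J(q_1)=4J(q)\le\varepsilon_{r-1}.
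\]
By induction these two spaces contain integer-valued $\ell_0,\ell'$ with $\|q_0-\ell_0\|_2^2\le2J(q)$ and $\|q'-\ell'\|_2^2\le8J(q)$. Then $\ell=\ell_0+\xi\ell'$ lies in $\cL$, and $f=q-\ell$ satisfies
\[
\|f\|_2^2\le(\sqrt2+2)^2J(q)\le12\varepsilon_r=9^{-r}/8.
\]
Now \eqref{eq:selfimprove} gives $J(q)=J(f)\ge\|f\|_2^2/2$, which closes the induction. The last assertion follows by taking $r=t$.
\end{proof}

\begin{lemma}[Spread rows]
\label{lem:spread}
Every $q\in\cP$ satisfies $\Pr(Z\in A_q)\ge\varepsilon$. If $x_1,\dots,x_B$ are spread for $\cG$, then
\begin{equation}
\sum_{b=1}^B\tn{q(x_b)}^2\ge\frac{\varepsilon B}{32}\rho(q)^2
\qquad\text{whenever }\rho(q)\ge1/B.
\label{eq:energy}
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=\rho(q)$ and $P=\Pr(Z\in A_q)$. If $\rho=0$, then $P=1$. Otherwise, Lemma~\ref{lem:rounding} gives
\[
\E\bigl[\tn{q(Z)}^2\,\mathbf 1\{Z\in A_q\}\bigr]\ge J(q)-\rho^2/4\ge\rho^2/4.
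\]
If $\rho=\sqrt\varepsilon$, the left side is at most $P/4$, so $P\ge\varepsilon$. If $\rho<\sqrt\varepsilon$, choose $\ell\in\cL$ with $\|q-\ell\|_2=\rho$. The left side is then at most $(P\,\E(q-\ell)^4)^{1/2}\le3^t\rho^2\sqrt P$, so $P\ge9^{-t}/16\ge\varepsilon$.

Suppose now that $\rho\ge1/B$. After subtracting a member of $\cL$, the polynomial $q$ is within $1/(6B)\le\rho/6$ of a grid point $q'$ in the supremum norm. Hence $\rho(q')\ge5\rho/6$, and on $A_{q'}$ we have $\tn q\ge5\rho/12-\rho/6=\rho/4$. At least $\varepsilon B/2$ rows lie in $A_{q'}$, which proves \eqref{eq:energy}.
\end{proof}

\subsection{One Balanced Column}

The next lemma compares each part of a Fourier integral with its central part. Here $|\cdot|$ denotes the Euclidean norm on $\R^B$.

\begin{lemma}[Comparison on convex sets]
\label{lem:convex}
Let $U:\R\to\R$ be even, with $U(u)-\eta u^2/2$ convex for some $\eta>0$. Put $F(y)=\exp(-\sum_bU(y_b))$. Let $\Phi:\cP\to\R^B$ be linear and $v\in\R^B$. If $\cC\subseteq\cP$ is convex and $|\Phi q-v|\ge D\ge0$ on $\cC$, then
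\[
\int_{\cC}F(\Phi q-v)\,dq\le e^{-\eta D^2/2}\int_{\cP}F(\Phi q)\,dq.
\]
\end{lemma}

\begin{proof}
Take $q,q'\in\cC$, and put $y=\Phi q-v$ and $y'=\Phi q'-v$. Convexity of $\cC$ gives $|y+y'|\ge2D$. Applying strong convexity of $U$ to the points $y$ and $-y'$, and using evenness, gives
\[
F\Bigl(\Phi\frac{q-q'}2\Bigr)=F\Bigl(\frac{y-y'}2\Bigr)
\ge e^{\eta|y+y'|^2/8}\sqrt{F(y)F(y')}
\ge e^{\eta D^2/2}\sqrt{F(y)F(y')}.
\]
Apply the Pr\'ekopa--Leindler inequality to $q\mapsto\mathbf 1_{\cC}(q)F(\Phi q-v)$ and its reflection through the origin.
\end{proof}

Set
\[
\eta=\frac\gamma{25}\le\frac1{50},\qquad a=\frac{\eta\varepsilon B}{64},\qquad\delta=\frac1{20Bd}.
\]
For $C_0$ large enough, \eqref{eq:budget} implies, for all $1\le m\le m_*$,
\begin{equation}
2Be^{-a\eta^2/m}\le\frac\delta2,\qquad
B^{2m}e^{-a\varepsilon/2}\le\delta,\qquad
a\ge2\pi,\qquad
B\ge\frac m{\eta\varepsilon}.
\label{eq:numerics}
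\end{equation}

\begin{proposition}[Domination for one column]
\label{prop:column}
Assume \eqref{eq:budget}. Let $\cG$ have $m\le m_*$ members, each of size at most $t-1$. Let $x_1,\dots,x_B$ be $\cG$-balanced and spread for $\cG$. Then
\[
\cS=\Bigl\{y\in\{-1,+1\}^B:\sum_by_bq(x_b)=0\text{ for all }q\in\cP\Bigr\}
\]
is nonempty, and a uniform $y\in\cS$ satisfies
\begin{equation}
\E\prod_bf_b(y_b)\le(1+8\delta)\prod_b\|f_b\|_p
\qquad\text{for all }f_b:\{-1,+1\}\to[0,\infty).
\label{eq:column}
\end{equation}
\end{proposition}

\begin{proof}
For $\nu\in[-1,1]^B$, let $P_\nu$ be the law of independent signs with means $\nu_b$. We will show that
\begin{equation}
P_0(\cS)>0,\qquad P_\nu(\cS)\le(1+8\delta)\,e^{\gamma|\nu|^2/2}P_0(\cS).
\label{eq:ratio}
\end{equation}

\emph{Step 1: inversion.} Balance gives $\sum_b\xi_R(x_b)=B2^{-|R|}$ for $R\in\cG$, and this integer is even. Thus $\sum_by_b\ell(x_b)$ is even for every $\ell\in\cL$ and every sign vector $y$. The map $q\mapsto\exp(i\pi\sum_by_bq(x_b))$ is therefore a character of $\cP/\cL$, and it is trivial exactly when $y\in\cS$. Hence
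\begin{equation}
\vol(\cP/\cL)\,P_\nu(\cS)=\int_{\cP/\cL}\Psi_\nu(q)\,dq,
\qquad
\Psi_\nu(q)=\prod_b\varphi_{\nu_b}(q(x_b)),
\label{eq:inversion}
\end{equation}
where $\varphi_s(u)=\cos\pi u+is\sin\pi u$. The modulus $|\varphi_s|$ has period one.

\emph{Step 2: a log-concave majorant.} Define $U(u)=-\log\cos\pi u$ for $|u|\le\eta$. For $|u|>\eta$, define
\[
U(u)=U(\eta)+\pi\tan(\pi\eta)(|u|-\eta)+\tfrac\eta2(|u|-\eta)^2.
\]
Then $U$ is even, $U(u)-\eta u^2/2$ is convex, and $U(u)\ge\eta u^2/2$. Since $\pi\tan\pi u\le10u$ on $[0,1/50]$, we have $U(u)\le10u^2$ for $|u|\le\eta$, and $U(u)\le6\eta$ for $|u|\le\frac12+\eta$.

On the latter interval, $|\cos\pi u|\le e^{-U(u)}$. For $|u|<\frac12$ this holds because $(-\log\cos\pi u)''\ge\eta$. For the remaining $u$ it holds because $|\cos\pi u|\le\pi\eta\le e^{-6\eta}$. Now $|\varphi_s(u)|^2=s^2+(1-s^2)\cos^2\pi u$ and $e^{12\eta}-1\le\gamma$, so
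\begin{equation}
|\varphi_s(u)|\le e^{-U(u)}\bigl(1+s^2(e^{2U(u)}-1)\bigr)^{1/2}\le e^{\gamma s^2/2}e^{-U(u)}
\qquad\text{for }|u|\le\tfrac12+\eta,\ |s|\le1.
\label{eq:majorant}
\end{equation}

Let $\Phi q=(q(x_b))_b$, take $F$ as in Lemma~\ref{lem:convex}, and put
\[
\Gamma=\int_{\cP}F(\Phi q)\,dq,\qquad W=e^{\gamma|\nu|^2/2}.
\]
Applying \eqref{eq:energy} on the boundary of $\cB$ and rescaling gives
\begin{equation}
\tfrac\eta2|\Phi q|^2\ge a\|q\|_2^2\qquad\text{for all }q\in\cP.
\label{eq:coercive}
\end{equation}
In particular, $\Gamma$ is finite. If all Fourier coefficients of $q$ lie in $[-B^{-2},B^{-2}]$, then $|q|\le1/B\le\eta$ and $F(\Phi q)\ge e^{-10/B}\ge1/2$. Thus $\Gamma\ge B^{-2m}$, and \eqref{eq:numerics} yields
\begin{equation}
e^{-a\varepsilon/2}\le\delta\Gamma.
\label{eq:gamma}
\end{equation}

\emph{Step 3: the central region.} Let $\cC_0=\{q\in\cB:\max_b|q(x_b)|\le\eta\}$. On this set, $\Psi_0(q)=F(\Phi q)$ and $|\Psi_\nu(q)|\le WF(\Phi q)$.

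The complement of $\cC_0$ in $\cP$ is covered by $\cP\setminus\cB$ and the $2B$ half-spaces $\{\pm q(x_b)>\eta\}$. By \eqref{eq:coercive} and \eqref{eq:gamma}, the integral of $F(\Phi q)$ over $\cP\setminus\cB$ is at most $e^{-a\varepsilon/2}(2\pi/a)^{m/2}\le\delta\Gamma$. On each half-space, $\|q\|_2^2\ge\eta^2/m$ by Cauchy--Schwarz. Lemma~\ref{lem:convex} and \eqref{eq:coercive} bound its contribution by $e^{-a\eta^2/m}\Gamma$. Therefore
\begin{equation}
\int_{\cC_0}\Psi_0\ge(1-2\delta)\Gamma,\qquad\int_{\cC_0}|\Psi_\nu|\le W\Gamma.
\label{eq:central}
\end{equation}

\emph{Step 4: the rest of the ball.} We cover $\cB\setminus\cC_0$ by convex sets, on each of which the values $q(x_b)$ stay near fixed integers. Let $\psi_b=m^{-1}\sum_{R\in\cG}\phi_R(x_b)\phi_R$. Then $\langle q,\psi_b\rangle=q(x_b)/m$ and $\|\psi_b\|_2^2=1/m$.

For a word $w=((b_1,s_1),\dots,(b_\tau,s_\tau))$ over the alphabet $[B]\times\{-1,+1\}$, put $q_i=\eta\sum_{l\le i}s_l\psi_{b_l}$. Let $\cC_w$ be the convex set of all $q\in\cB$ such that
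\[
s_i\,(q-q_{i-1})(x_{b_i})>\eta\quad(1\le i\le\tau),
\qquad
\max_b|(q-q_\tau)(x_b)|\le\eta.
\]
The empty word gives $\cC_0$. The $i$th strict inequality implies
\[
\|q-q_i\|_2^2\le\|q-q_{i-1}\|_2^2-\eta^2/m.
\]
Given $q\in\cB$, start from the empty word and append a letter as long as the condition on the maximum fails. By the last display this process stops, so the sets $\cC_w$ cover $\cB$. The same display shows that $\|q\|_2^2\ge\tau\eta^2/m$ on $\cC_w$.

Fix a word of length $\tau\ge1$, and let $v_b$ be an integer nearest to $q_\tau(x_b)$. On $\cC_w$ we have $|q(x_b)-v_b|\le\frac12+\eta$, so \eqref{eq:majorant} gives $|\Psi_\nu(q)|\le WF(\Phi q-v)$. Also $\rho(q)=\|q\|_2\ge\eta/\sqrt m\ge1/B$, so \eqref{eq:energy} gives
\[
\tfrac\eta2|\Phi q-v|^2\ge\tfrac\eta2\sum_b\tn{q(x_b)}^2\ge a\tau\eta^2/m.
\]
Apply Lemma~\ref{lem:convex} to each of the $(2B)^\tau$ words of length $\tau$. By \eqref{eq:numerics},
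\begin{equation}
\int_{\cB\setminus\cC_0}|\Psi_\nu|\le W\Gamma\sum_{\tau\ge1}\bigl(2Be^{-a\eta^2/m}\bigr)^\tau\le\delta W\Gamma.
\label{eq:near}
\end{equation}

\emph{Step 5: the rest of the torus.} Outside the image of $\cB$, we have $\rho(q)^2=\varepsilon$. Reducing each $q(x_b)$ modulo one and using \eqref{eq:majorant} and \eqref{eq:energy} gives $|\Psi_\nu(q)|\le We^{-a\varepsilon}$. By \eqref{eq:lattice} and \eqref{eq:gamma}, this region contributes at most $\delta W\Gamma$ in absolute value. Together with \eqref{eq:central} and \eqref{eq:near}, this gives
\[
\int_{\cP/\cL}\Psi_0\ge(1-4\delta)\Gamma,\qquad\int_{\cP/\cL}|\Psi_\nu|\le(1+2\delta)W\Gamma.
\]
Since $\delta\le1/16$, \eqref{eq:ratio} follows.

\emph{Step 6: tilting.} By scaling and continuity, it suffices to prove \eqref{eq:column} for $f_b(y)=e^{\lambda_by}$. With $\nu_b=\tanh\lambda_b$,
\[
\E\prod_be^{\lambda_by_b}=\frac{P_\nu(\cS)}{P_0(\cS)}\prod_b\cosh\lambda_b
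\le(1+8\delta)\prod_be^{\gamma\nu_b^2/2}\cosh\lambda_b.
\]
Comparing derivatives shows that $u\tanh u-\log\cosh u\ge\frac12\tanh^2u$. Hence, for $s\ge1$,
\[
\frac d{ds}\,\frac{\log\cosh s\lambda}s=\frac{s\lambda\tanh s\lambda-\log\cosh s\lambda}{s^2}\ge\frac{\tanh^2\lambda}{2s^2}.
\]
Integrating over $1\le s\le p$ gives $e^{\gamma\nu_b^2/2}\cosh\lambda_b\le(\cosh p\lambda_b)^{1/p}=\|f_b\|_p$.
\end{proof}

\subsection{Exact Balance with Chernoff Bounds}

Spread rows make the next column dominated, and dominated rows are spread with high probability. Alternating these two facts gives the main construction.

\begin{theorem}[Exact balance and product domination]
\label{thm:main}
Let $\cF$ be a hierarchical family on $[d]$ that contains all singletons and whose members have size at most $t$. Let $1<p\le2$, and let $B$ satisfy \eqref{eq:budget}. Then Algorithm~\ref{alg:sober} terminates almost surely. Its output is $\cF$-balanced, each row is uniform on $\Omega$, and the array is $(p,1+1/B)$-dominated.
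\end{theorem}

\begin{proof}
Consider one pass of the algorithm, and let $G_j$ be the event that the first $j$ checks succeed. Each nonempty $R\in\cF$ is balanced when column $\max R$ is drawn. Since $\cF_j\subseteq\cF$, the rows are $\cF_j$-balanced before step $j$. On $G_j$, Proposition~\ref{prop:column} therefore applies at that step. In particular, $\cS_j$ is nonempty.

Let $x_b^{(j)}$ be row $b$ after step $j$. We claim that
\begin{equation}
\E\Bigl[\mathbf 1_{G_j}\prod_bf_b(x_b^{(j)})\Bigr]\le(1+8\delta)^j\prod_b\|f_b\|_p
\qquad\text{for all }f_b:\{-1,+1\}^j\to[0,\infty).
\label{eq:induction}
\end{equation}
This is trivial for $j=0$. For $j\ge1$, the event $G_j$ is determined before column $j$ is drawn. Condition on the earlier columns and apply \eqref{eq:column}. This bounds the left side by
\[
(1+8\delta)\,\E\Bigl[\mathbf 1_{G_{j-1}}\prod_b\tilde f_b(x_b^{(j-1)})\Bigr],
\qquad
\tilde f_b(z)=\Bigl(\frac{f_b(z,+1)^p+f_b(z,-1)^p}2\Bigr)^{1/p}.
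\]
Since $\|\tilde f_b\|_p=\|f_b\|_p$, the claim follows by induction.

Next we bound the probability of a restart at step $j$. Fix a grid polynomial $q$ for $\cF_j$. By Lemma~\ref{lem:spread}, $A_q$ has uniform measure at least $\varepsilon$. Apply \eqref{eq:induction} at step $j-1$ with $f_b=2^{-\mathbf 1_{A_q}/p}$, noting that $(1+8\delta)^d\le2$. The probability that $G_{j-1}$ occurs and fewer than $\varepsilon B/2$ rows lie in $A_q$ is at most
\[
2\bigl(2^{\varepsilon/2}(1-\varepsilon/2)\bigr)^{B/p}\le2e^{-\varepsilon B/16}\le2e^{-a\varepsilon/2}.
\]
The grid has at most $B^{2m_*}$ points, so $\Pr(G_{j-1}\setminus G_j)\le2\delta$ by \eqref{eq:numerics}. Thus $\Pr(G_d)\ge1-2d\delta$, and the algorithm terminates almost surely.

Restarting amounts to conditioning on $G_d$. The resulting array satisfies \eqref{eq:domination} with
\[
K=\frac{(1+8\delta)^d}{1-2d\delta}\le\frac{e^{0.4/B}}{1-0.1/B}\le1+\frac1B.
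\]
The final column signs preserve balance and domination, and they make every row uniform.
\end{proof}

The theorem also gives orthogonal arrays with $2^l$ levels. Encode each factor by $l$ bits, and let $\cF$ consist of the sets of bits that meet at most a prescribed number of factors.

For pairwise interactions, \citet{kim2025} consider the class $\mathfrak A_B$ of reversal-symmetric arrays with orthogonal columns and independent uniform column signs. They normalize the mean squared error by
\[
V_S(h)=\sum_{|A|\ge4,\ |A|\text{ even}}\theta_{S\triangle A}^2.
\]
They show that the worst-case normalized risk in $\mathfrak A_B$ is at least $(2-o(1))/B$ when $B\to\infty$ and $B/2^d\to0$, and that CUBE attains this value.

\begin{corollary}[Pairwise interactions]
\label{cor:pairwise}
There is an absolute constant $C$ with the following property. Let $d\ge2$, $1<p\le2$, $8\mid B$, and $B\ge C(p-1)^{-3}d\log B$. Let $Y$ be the SOBER array of strength two with $B/2$ rows. Its foldover belongs to $\mathfrak A_B$, and for every $S$ the contrast $\widehat\theta_S$ is unbiased and satisfies the following.
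\begin{enumerate}
\item[(a)] For every $h$,
\[
\E(\widehat\theta_S-\theta_S)^2\le\bigl(p+CB^{-1/2}\bigr)\frac{2V_S(h)}B.
\]
\item[(b)] If $|h|\le1$ and $L\ge1$, then with probability at least $1-3e^{-L}$,
\[
|\widehat\theta_S-\theta_S|\le\sqrt{2pL\cdot\frac{2V_S(h)}B}+\frac{CL\log B}B.
\]
\item[(c)] If $|h|\le1$, then for every fixed probability measure $\omega$ on $[-\frac12,\frac12]$ and every $\alpha\in(0,1)$, the set
\[
\Bigl\{\vartheta\in[-1,1]:\int\prod_{b=1}^{B/2}\bigl(1+\lambda(g_S(Y_b)-\vartheta)\bigr)^{1/p}\,d\omega(\lambda)<\frac2\alpha\Bigr\}
\]
contains $\theta_S$ with probability at least $1-\alpha$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:pairwise}. When $B/(d\log d)\to\infty$, we may let $p\to1$. Part (a) then matches the minimax variance, and the leading term in (b) is the Gaussian deviation bound for that variance. Part (c) is a constant-bet version of the betting intervals of \citet{waudby2024}, computed from a single design. A union bound makes (b) and (c) simultaneous over all pairs.

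\subsection{Minimax Comparison}

Exact cancellation leaves a trace on each row $y$. The polynomial $\langle x,y\rangle^{2k}$ is very large at $x=y$, so its average over the other rows must be slightly too small. A subsample of the rows can detect this deficit. The subsample then describes a small subset of the cube that contains most of the design.

\begin{theorem}[Sign-risk lower bound]
\label{thm:lower}
Let $k\ge1$ and $B\le2^d/20$. Let $\mu$ be a random design with budget $B$ such that $\mu(\phi_R)=0$ whenever $|R|\in\{2,4,\dots,2k\}$. For every $S$, there is a response $h:\Omega\to\{-1,+1\}$ with $\theta_S\ge1/2$ and
\begin{equation}
\Pr\bigl(\widehat\theta_S\le-1/2\bigr)\ge\exp\Bigl(-C_k\min\Bigl\{B,\frac{B^2}{d^{2k-1}}\Bigr\}\Bigr),
\label{eq:lower}
\end{equation}
where $C_k$ depends only on $k$.
\end{theorem}

\begin{proof}
It suffices to find a fixed set $A$ with $\Pr(Z\in A)\le1/4$ such that $\mu(A)\ge3/4$ with the stated probability. Then $h=(1-2\cdot\mathbf 1_A)\phi_S$ has the required properties.

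A uniformly random set of $2^d/4$ points contains any given $B$ points with probability at least $(1/4-1/20)^B=5^{-B}$. Averaging over this set proves the bound with exponent $B$.

For the other exponent, put $\alpha=1/20$ and
\[
u(x,y)=\frac{\langle x,y\rangle}{\sqrt d},\qquad
f(x,y)=u(x,y)^{2k}\,\mathbf 1\{x\ne y\},\qquad
M=\E\,u(Z,y)^{2k},\qquad
V=(4k-1)!!.
\]
The number $M$ does not depend on $y$. Even moments of Rademacher sums are at most the corresponding Gaussian moments, so $M^2\le\E\,u(Z,y)^{4k}\le V$. Define
\[
\Delta=\frac{\alpha d^k}B,\qquad\lambda=\frac{\alpha\Delta}V,\qquad N=\Bigl\lceil\frac{4V}{\alpha^2\Delta^2}\Bigr\rceil.
\]
Each tuple $\mathbf x=(x_1,\dots,x_N)\in\Omega^N$ determines a set
\[
A(\mathbf x)=\Bigl\{y\in\Omega:\sum_{i=1}^N\log\bigl(1+\lambda f(x_i,y)\bigr)\le\lambda N(M-\Delta/2)\Bigr\}.
\]
This family has at most $2^{dN}$ members and does not depend on $\mu$.

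Fix a realization of $\mu$. For each $y$, the function $x\mapsto u(x,y)^{2k}$ is a combination of characters of even order at most $2k$, so its $\mu$-average is $M$. Since $u(y,y)^{2k}=d^k$,
\begin{equation}
\sum_x\mu(x)f(x,y)=M-\mu(y)d^k.
\label{eq:trace}
\end{equation}
Draw $x_1,\dots,x_N$ independently from $\mu$.

Call $y$ \emph{heavy} if $\mu(y)\ge\alpha/B$. Heavy points have total mass at least $1-\alpha$. For heavy $y$, \eqref{eq:trace} gives $\E\prod_i(1+\lambda f(x_i,y))\le e^{\lambda N(M-\Delta)}$. By Markov's inequality,
\[
\Pr\bigl(y\notin A(\mathbf x)\bigr)\le e^{-\lambda N\Delta/2}\le e^{-2/\alpha}\le\alpha.
\]
Hence $\E\,\mu(\Omega\setminus A(\mathbf x))\le2\alpha$.

Now let $Z$ be independent of $\mathbf x$, and write $f_i=f(x_i,Z)$. Since $\log(1+s)\ge s-s^2/2$ for $s\ge0$, the event $Z\in A(\mathbf x)$ implies
\[
\Bigl|\sum_i(f_i-M)\Bigr|+\frac\lambda2\sum_if_i^2\ge\frac{N\Delta}2.
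\]
Conditionally on any value of $Z$ outside the support of $\mu$, the $f_i$ are independent with mean $M$, by \eqref{eq:trace}. Also $\E f_i^2\le V$. Restricted to the event that $Z$ is outside the support, the left side therefore has expectation at most $\sqrt{NV}+\lambda NV/2$. Markov's inequality gives
\[
\Pr\bigl(Z\in A(\mathbf x)\bigr)\le\frac B{2^d}+\frac{2\sqrt{V/N}+\lambda V}\Delta\le3\alpha.
\]

Adding the two estimates shows that some tuple $\mathbf x$ satisfies
\[
\mu\bigl(\Omega\setminus A(\mathbf x)\bigr)+2^{-d}|A(\mathbf x)|\le5\alpha=1/4.
\]
Such a tuple exists for every realization of $\mu$. Hence one fixed tuple works with probability at least $2^{-dN}$.

Finally, \eqref{eq:trace} at a heavy point gives $\Delta\le M\le\sqrt V$. The quantity inside the ceiling that defines $N$ is thus at least one, and $N\le8V\alpha^{-4}B^2/d^{2k}$. This proves \eqref{eq:lower}.
\end{proof}

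Let $\mathfrak S_B(d,t)$ be the infimum of $\mathcal R_{\rm sign}$ over all random designs of strength $t$ with budget $B$.

\begin{corollary}[Reliability threshold]
\label{cor:threshold}
Fix $t\ge2$ and put $k=\lfloor t/2\rfloor$. Let $d\ge t$, and let $B\le2^d/20$ be a multiple of $2^{2k+1}$. There is a constant $C_k'$ such that
\begin{align*}
\mathfrak S_B(d,t)&\ge\exp\bigl(-C_k'\min\{B,\,B^2/d^{2k-1}\}\bigr)&&\text{for all such }B,\\
\mathfrak S_B(d,t)&\le2e^{-B/32}&&\text{if }B\ge C_k'd^{2k-1}\log d.
\end{align*}
In particular, $\mathfrak S_B(d,t)\ge e^{-o(B)}$ when $B=o(d^{2k-1})$, while $\mathfrak S_B(d,t)=e^{-\Theta(B)}$ when $B\ge C_k'd^{2k-1}\log d$.
\end{corollary}

\begin{proof}
The first bound is Theorem~\ref{thm:lower}. For the second, take the foldover of a SOBER array with strength $2k$, exponent $p=2$ and $B/2$ rows. Condition \eqref{eq:budget} holds when $C_k'$ is large, because $m_*=O_k(d^{2k-1})$. If $|h|\le1$ and $\theta_S\ge1/2$, Hoeffding's lemma gives $I_{-g_S}(0)\ge\theta_S^2/2\ge1/8$. Now apply \eqref{eq:chernoff} to $-g_S$.
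\end{proof}

The obstruction does not depend on exactness. Independent sampling gives $\E\,\mu(\phi_R)^2=1/B$, and any fixed improvement on this value at order $2k$ meets the same barrier, up to logarithms.

\begin{proposition}[Partial cancellation]
\label{prop:approx}
Fix $k\ge1$, $\beta\in(0,1]$ and $c>0$. Suppose a random design with budget $B$ satisfies $\E\,\mu(\phi_R)^2\le(1-\beta)/B$ whenever $|R|=2k$, and
\[
\Pr\bigl(|\mu(g)-\E g(Z)|\ge s\bigr)\le2e^{-cBs^2}\qquad\text{for all }|g|\le1\text{ and }s>0.
\]
Then $B\ge c'd^{2k-1}/(\log d)^{2k}$ for all $d\ge d_0$, where $c'>0$ and $d_0$ depend only on $k,\beta,c$.
\end{proposition}

The proof is in Appendix~\ref{app:approx}. Finally, the budget in Theorem~\ref{thm:main}, including its logarithm, has the optimal order when $p$ is close to one.

\begin{theorem}[Threshold for lossless balance]
\label{thm:sharp}
Fix $t\ge2$. There is $c_t>0$ such that, for large $d$, every $(p,2)$-dominated array of strength $t$ with $1\le p\le2$ satisfies
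\begin{equation}
1-\frac1p\ge c_t\min\Bigl\{1,\frac{d^{t-1}\log d}B\Bigr\}.
\label{eq:sharp}
\end{equation}
Consequently, along any sequence with $d\to\infty$ and $2^t\mid B$, there are $(1+o(1),2)$-dominated arrays of strength $t$ if and only if $B/(d^{t-1}\log d)\to\infty$.
\end{theorem}

\begin{proof}
Strength $t\ge2$ forces $2^t\mid B$ and $B\ge d$. Applying \eqref{eq:domination} to indicators of points shows that each value of $X$ has probability at most $2^{1-Bd/p}$. Its Shannon entropy thus satisfies
\begin{equation}
H(X)\ge(Bd/p-1)\log2.
\label{eq:entropy}
\end{equation}

Let $\cF$ consist of all sets of size at most $t$. Fix $j$, and take $\cG=\cF_j$ and $m=|\cF_j|$. Given the earlier columns, column $j$ lies in the set $\cS_j$ of Algorithm~\ref{alg:sober}. The inversion formula \eqref{eq:inversion} used only balance and divisibility. Combining it with domination gives
\[
2^{-B}\,\E|\cS_j|\le\frac2{\vol(\cP/\cL)}\int_{\cP/\cL}\|\cos\pi q\|_2^B\,dq.
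\]
Since $\sin^2\pi u\ge4\tn u^2$, Lemma~\ref{lem:rounding} gives $\|\cos\pi q\|_2^B\le e^{-2BJ(q)}\le e^{-B\rho(q)^2}$. Integrate separately over $\cB$ and its complement, and use \eqref{eq:lattice}. For large $d$ this yields
\[
2^{-B}\,\E|\cS_j|\le2(4^t\pi/B)^{m/2}+2e^{-\varepsilon B}\le4\exp\bigl(-\min\{\tfrac m4\log B,\ \varepsilon B\}\bigr).
\]
For $j>d/2$ we have $m=\Omega_t(d^{t-1})$. For the other $j$, use $|\cS_j|\le2^B$. The chain rule and Jensen's inequality give
\[
H(X)\le\sum_j\log\E|\cS_j|\le Bd\log2-\Omega_t\bigl(d\min\{d^{t-1}\log d,\ B\}\bigr).
\]
Comparison with \eqref{eq:entropy} proves \eqref{eq:sharp}, and hence necessity.

For sufficiency, $B/(d^{t-1}\log d)\to\infty$ implies $B/(m_*\log(Bd))\to\infty$. Then \eqref{eq:budget} holds with $\gamma\to0$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Cancellation and Reliability Have Different Budgets}

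Table~\ref{tab:thresholds} collects the three thresholds. At the strength of CUBE, where $k=1$, exponential reliability costs at most a logarithmic factor over existence.

The situation changes when pairwise effects must also be separated from one another. Suppose that all pairwise contrasts are exact on all quadratic responses. Then the moments of orders two and four vanish, and Theorem~\ref{thm:lower} applies with $k=2$. Such designs exist with $O(d^2)$ rows, but at that size their sign risk is at least $e^{-O(d)}$. Independent sampling with $\Theta(d^2)$ queries achieves $e^{-\Omega(d^2)}$. An exponent proportional to $B$ requires $\Omega(d^3)$ rows.

\begin{table}[ht]
\centering
\caption{Budgets for fixed strength $t\ge2$, with $k=\lfloor t/2\rfloor$. Constant factors are omitted.}
\label{tab:thresholds}
\begin{tabular}{llll}
\toprule
Requirement & Necessary & Sufficient & Source\\
\midrule
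Exact balance & $d^k$ & $d^k$ & Rao bound, BCH codes\\
Balance and sign risk $e^{-\Omega(B)}$ & $d^{2k-1}$ & $d^{2k-1}\log d$ & Corollary~\ref{cor:threshold}\\
Balance and domination with $p\to1$ & $\gg d^{t-1}\log d$ & $\gg d^{t-1}\log d$ & Theorem~\ref{thm:sharp}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relabeling a Fixed Array Is Not Enough}

The usual randomization permutes the columns and levels of one fixed array. No choice of array makes this exponentially reliable at polynomial budgets $B\ge d$. Let $l=\lceil\log_2(4B)\rceil\le d$. The first $l$ columns take at most $(2d)^l$ values, so one value has probability at least $(2d)^{-l}$. The points that agree with one of its rows on these coordinates form a set $A$ of uniform measure at most $1/4$. As in the proof of Theorem~\ref{thm:lower},
\[
\mathcal R_{\rm sign}\ge(2d)^{-l}=\exp\bigl(-O(\log B\log d)\bigr).
\]
SOBER avoids this obstruction by drawing fresh randomness for every column.

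\subsection{Limitations and Future Work}

Algorithm~\ref{alg:sober} is finite, but we know only exponential-time implementations of it, and our constants are large. The theorems should not be read as a practical recommendation at small $d$. The confidence sets in Corollary~\ref{cor:pairwise}(c) are valid, but we do not claim that their width adapts to $V_S(h)$.

A factor $\log d$ separates the two sides of the threshold in Corollary~\ref{cor:threshold}. We also do not know whether the exponent $B^2/d^{2k-1}$ is attained for budgets between $d^k$ and $d^{2k-1}$. Finally, the lower bounds cover nonadaptive averages with nonnegative weights. Estimators with negative weights, nonlinear aggregation or adaptive queries are outside their scope.

\section{Conclusion}
\label{sec:conclusion}

Exact balance of strength $2k$ or $2k+1$ becomes compatible with sign risk $e^{-\Omega(B)}$ at a budget of $d^{2k-1}$, up to a logarithmic factor. Below this budget, a small subsample describes a small set containing most of the design, which forces larger tail probabilities. Above it, a sequential random construction cancels the prescribed effects in every realization and obeys Chernoff bounds for all responses.

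\appendix

\section{Proofs}

\subsection{Pairwise Variance, Tails and Coverage}
\label{app:pairwise}

\begin{proof}[Proof of Corollary~\ref{cor:pairwise}]
Put $n=B/2$. At strength two we have $m_*=d$, and $\gamma\ge(p-1)/2$. The hypothesis therefore implies \eqref{eq:budget} for $n$ rows when $C$ is large, and $Y$ is $(p,1+1/n)$-dominated. Membership in $\mathfrak A_B$ follows from the construction. Unbiasedness holds because each row is uniform.

Write $g_S=\theta_S+q+r$, where $q$ is the homogeneous quadratic part of $g_S$ and
\[
r=\sum_{|A|\ge4,\ |A|\text{ even}}\theta_{S\triangle A}\phi_A.
\]
Then $\E r(Z)=0$ and $\|r\|_2^2=V_S(h)$. Balance gives
\[
\widehat\theta_S-\theta_S=\frac1n\sum_{b=1}^nr(Y_b).
\]

(a) For $A\ne\emptyset$, let $W_A=n^{-1/2}\sum_b\phi_A(Y_b)$. The independent column signs give $\E W_AW_{A'}=0$ for $A\ne A'$. Domination gives, for every real $s$,
\[
1+\frac{s^2}2\,\E W_A^2\le\E\cosh(sW_A)\le\Bigl(1+\frac1n\Bigr)e^{ps^2/2}.
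\]
Taking $s^2=n^{-1/2}$ yields $\E W_A^2\le p+O(n^{-1/2})$. Summing over $A$ with weights $\theta_{S\triangle A}^2/n$ proves (a).

(b) Since $|g_S|\le1$ and $\|q\|_2\le1$, Bonami's inequality gives $\|r\|_s\le2+(s-1)\le2s$ for $s\ge2$. Put $T=4e\log n$. Markov's inequality with $s=2\log n$ gives $\Pr(|r(Z)|>T)\le n^{-2}$. For integers $j\ge2$, Cauchy--Schwarz and $j^j\le e^jj!$ then give
\[
\E|r(Z)|^j\le T^{j-2}V_S(h)+\frac{(4j)^j}n\le\frac{j!}2\,vT^{j-2},
\qquad v=V_S(h)+\frac{32e^2}n.
\]
This is Bernstein's moment condition. It implies $I_{\pm r}(\sqrt{2vx}+Tx)\ge x$ for all $x>0$ \citep[Theorem 2.10]{boucheron2013}. Apply \eqref{eq:chernoff} to $r$ and to $-r$ with $x=pL/n$. With probability at least $1-2(1+1/n)e^{-L}$,
\[
|\widehat\theta_S-\theta_S|\le\sqrt{\frac{2pvL}n}+\frac{pTL}n.
\]
For $L\ge1$, this implies (b).

(c) For $|\lambda|\le1/2$, the function $1+\lambda(g_S-\theta_S)$ is nonnegative and has mean one, so its $p$th root has $p$-norm one. At $\vartheta=\theta_S$, the integral in (c) therefore has expectation at most $1+1/n\le2$. Markov's inequality completes the proof.
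\end{proof}

\subsection{The Barrier for Partial Cancellation}
\label{app:approx}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
We may assume $B\le d^{2k}$. Put $Q=\binom d{2k}^{1/2}$ and
\[
\kappa(x,y)=Q^{-1}\sum_{|R|=2k}\phi_R(x)\phi_R(y).
\]
Then $\kappa(x,x)=Q$ and $\E\,\kappa(x,Z)=0$.

The sum is an elementary symmetric polynomial in the signs $x_iy_i$, whose power sums equal $\langle x,y\rangle$ or $d$. By Newton's identities, $\kappa$ is a polynomial of degree $2k$ in $\langle x,y\rangle/\sqrt d$. Its coefficients are $O_k(1)$, and its leading coefficient is positive and $\Omega_k(1)$. In particular, $\kappa\ge-O_k(1)$. By the sub-Gaussian tail of $\langle x,Z\rangle/\sqrt d$, we can choose $T=\Theta_k((\log d)^k)$ so that
\[
\kappa\ge-T,\qquad\E\bigl(\kappa(x,Z)-T\bigr)_+\le d^{-2k}\le1/B.
\]
The truncated kernel $f=\min\{\kappa,T\}$ satisfies $|f|\le T$ and $\E f(x,Z)\ge-1/B$. For large $d$ we also have $T+1\le\beta Q/4$.

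By the variance hypothesis and Markov's inequality, with probability at least $\beta/2$,
\[
\sum_{x,y}\mu(x)\mu(y)\kappa(x,y)=Q^{-1}\sum_{|R|=2k}\mu(\phi_R)^2\le\frac{(1-\beta/2)Q}B.
\]
Truncation lowers each diagonal entry by $Q-T$ and raises no entry. Since $\sum_x\mu(x)^2\ge1/B$, on the same event
\[
\sum_{x,y}\mu(x)\mu(y)f(x,y)\le\frac{T-\beta Q/2}B.
\]
Some $x$ then satisfies $\mu(f(x,\cdot))-\E f(x,Z)\le-\beta Q/(4B)$. There are only $2^d$ choices of $x$, so one fixed choice satisfies this inequality with probability at least $\beta2^{-d-1}$. The tail hypothesis, applied to $g=f(x,\cdot)/T$, gives
\[
\beta2^{-d-1}\le2\exp\Bigl(-\frac{c\beta^2Q^2}{16BT^2}\Bigr).
\]
Hence $B=\Omega(Q^2/(dT^2))=\Omega(d^{2k-1}/(\log d)^{2k})$, with constants depending only on $k$, $\beta$ and $c$.
\end{proof}

\end{document}
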